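# A Reweighted Projection Splitting Method for Structured Variational Inequalities, with Polylogarithmic Dependence on the Number of Bounded Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Xu proved that a parallel projection method converges for monotone Lipschitz variational inequalities with $m$ separable blocks coupled by linear equations, whenever a primal-dual solution exists. We give a parallel projection method whose outputs converge under the same assumptions, and we bound its error in each block and each constraint separately. If the blocks are bounded, with known bounds, then after $O(\varepsilon^{-1}\log^2(\Gamma/\varepsilon))$ steps the last iterate has relative residual at most $\varepsilon$ in every block and every constraint. Here $\Gamma$ is the number of constraints plus a ratio of scales, and this ratio is $O(m)$ for blocks of comparable scale. For sparse problems, the Euclidean estimates of accelerated methods give only $O(\sqrt m/\varepsilon)$. A step uses one projection and one operator evaluation per block. For bounded blocks, an averaged variant controls all constraint violations and a weak gap in $O(\varepsilon^{-1}\log(\Gamma/\varepsilon))$ steps. This is optimal among deterministic local methods when $\Gamma\le 2m$ and $m^{-1/2}\le\varepsilon\le1/32$.

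*Key words and phrases.* Structured variational inequality, projection splitting, blockwise residual, area convexity, local algorithm.

## 1. Introduction

Let $\mathcal X_i\subset\mathbb R^{n_i}$ $(i=1,\dots,m)$ be nonempty closed convex sets with product $\mathcal X$. Let $f_i:\mathcal X_i\to\mathbb R^{n_i}$ be monotone and Lipschitz continuous with a given constant $L_i>0$, and put $F(x):=(f_1(x_1),\dots,f_m(x_m))$. The *structured variational inequality* asks for $x^*\in\Omega$ with

$$\langle x-x^*,F(x^*)\rangle\ge0\quad\forall x\in\Omega:=\Big\{x\in\mathcal X\ \Big|\ \sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}$$

where $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. Write $A:=(A_1,\dots,A_m)$. The primal-dual form, denoted by SVI$(\mathcal U,H)$, asks for $u^*=(x^*,\lambda^*)\in\mathcal U:=\mathcal X\times\mathbb R^l$ with

$$\langle u-u^*,H(u^*)\rangle\ge0\quad\forall u\in\mathcal U,\qquad H(x,\lambda):=(F(x)-A^\top\lambda,\ Ax-b).\tag{1.2}$$

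He and Xu [8] proposed a prediction-correction method for (1.2) that projects onto the sets $\mathcal X_i$ in parallel. Their main result [8, Theorem 4.6] is that its iterates converge to a solution of (1.2), if one exists. The step sizes $1/r_i$ must satisfy a condition that is guaranteed by

$$\nu r_i\ge L_i+\frac{m+2}{4}\,\beta\|A_i\|^2,\tag{1.3}$$

where $\nu\in(0,1)$ and $\beta$ is the dual step size. The theorem gives no rate, and the steps shrink as $m$ grows.

Accelerated methods now give last-iterate residuals of order $1/k$ for problems such as (1.2) [2, 20], together with convergence of the iterates [1, 11]. Diagonal preconditioning [16] removes the explicit factor $m$ in (1.3), and sliding methods separate the costs of the operator and of the constraints [19]. These estimates, however, involve a Euclidean distance to the solution or a Euclidean diameter. Suppose that the problem is sparse, its data are of order one, and each block starts at a distance of order one from its solution. Then the residual estimates need $k$ of order $\sqrt m/\varepsilon$ to certify that *every* block and *every* constraint has error at most $\varepsilon$. Example 5.1 shows that the factor $\sqrt m$ really occurs for the usual nonexpansive iterations.

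To state our results, divide the rows of $Ax=b$ in any way into $J$ constraints $\sum_iA_{ji}x_i=b_j$, with multipliers $\lambda_j$. A constraint may be scalar or vector valued. Constraints with zero matrix are discarded. Fix $x^0\in\mathcal X$ and lengths $D_i>0$. We call $(x,\lambda)\in\mathcal U$ a *blockwise $\varepsilon$-solution* if

$$\operatorname{dist}\big(0,\ f_i(x_i)-A_i^\top\lambda+N_{\mathcal X_i}(x_i)\big)\le\varepsilon\Big(L_iD_i+\sum_j\|A_{ji}\|\,\|\lambda_j\|\Big)\quad\text{for every }i,\tag{1.4a}$$

$$\Big\|\sum_iA_{ji}x_i-b_j\Big\|\le\varepsilon\sum_i\|A_{ji}\|D_i\quad\text{for every }j,\tag{1.4b}$$

$$\langle F(x),x-y\rangle\le\varepsilon\sum_iL_iD_i^2\quad\text{for every }y\in\Omega\text{ with all }\|y_i-x_i^0\|\le D_i.\tag{1.4c}$$

Here $N_{\mathcal X_i}$ is the normal cone. The first two conditions measure each residual against its own local scale, as componentwise backward errors do for linear systems [15]. The third is a strong gap bound that does not involve $\lambda$, so the definition cannot be met merely by inflating the multiplier. Put

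$$\Gamma:=J+\frac{\sum_i\big(L_iD_i^2+D_i\|f_i(x_i^0)\|\big)}{\min_iL_iD_i^2}\ \ge2.\tag{1.5}$$

For blocks with data of comparable size, $\Gamma=O(J+m)$. Our uniform complexity bounds concern bounded blocks, in the sense that

$$\|x_i-x_i^0\|\le D_i/2\quad\forall x_i\in\mathcal X_i,\quad i=1,\dots,m.\tag{1.6}$$

We introduce a *reweighted projection splitting method* (RPSM) and prove the following. The constants in the complexity bounds are absolute.

- If (1.2) is solvable, the outputs of RPSM converge to a solution. As in [8], the sets may be unbounded (Theorem 4.6).
- If (1.6) holds and $\Omega\ne\emptyset$, the last iterate is a blockwise $\varepsilon$-solution after $O(\varepsilon^{-1}\log^2(\Gamma/\varepsilon))$ steps (Theorem 4.4). This number does not depend on the dimensions or on the size of a multiplier.
- Under the same assumptions, an averaged variant attains (1.4b) and the weak form of (1.4c) in $O(\varepsilon^{-1}\log(\Gamma/\varepsilon))$ steps (Theorem 4.5).
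- For $m^{-1/2}\le\varepsilon\le1/32$, every deterministic method that communicates only along the constraints needs at least of order $\varepsilon^{-1}\log m$ rounds for (1.4b) alone, even when $\Gamma\le2m$ (Theorem 5.2).

The closest earlier work on the dependence on $m$ concerns bilinear problems. Sherman [17] obtained logarithmic dependence on the dimension for games between a box and a simplex. He used a quadratic regularizer weighted by the dual variable, plus an entropy, and our distance function adapts this idea. It was developed in [4, 10] and extended to certain composite minimization problems in [3]. Linear convergence for regularized box-simplex games was proved in [9]. To our knowledge, these results do not cover nonlinear monotone operators on general convex blocks, and do not give the last-iterate guarantee (1.4) for them.

We also borrow exponential multipliers (see [18]), the reflected step of Malitsky and Tam [13], and the use of such a step to correct an explicitly treated part of the metric [14]. The convergence proof follows the classical pattern of Tikhonov regularization.

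Section 2 constructs the distance function, and Section 3 states the method. Section 4 proves the complexity bounds and global convergence. Section 5 treats the two applications considered in [8] and contains the lower bounds. Section 6 concludes.

## 2. Preliminaries

Vector norms are Euclidean, matrix norms are spectral, and $P_{\mathcal C}$ is the projection onto $\mathcal C$. We first normalize the problem. With $\omega_j:=\sum_i\|A_{ji}\|D_i$, set

$$\hat x_i:=\frac{x_i-x_i^0}{D_i},\quad \hat f_i(\hat x_i):=D_if_i(x_i),\quad \hat A_{ji}:=\frac{D_iA_{ji}}{\omega_j},\quad \hat b_j:=\frac{b_j-\sum_iA_{ji}x_i^0}{\omega_j},\quad\hat\lambda_j:=\omega_j\lambda_j.\tag{2.1}$$

This change preserves (1.2), (1.4) and $\Gamma$. *In Sections 2–4 we use these variables and omit the hats.* Thus $x^0=0\in\mathcal X$, the map $f_i$ has Lipschitz constant $\sigma_i:=L_iD_i^2$, and the numbers $a_{ji}:=\|A_{ji}\|$ satisfy $\sum_ia_{ji}=1$. Define

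$$\sigma:=\min_i\sigma_i,\qquad S:=\sum_i\sigma_i,\qquad\alpha:=\sigma/J,\qquad c:=272,$$

$$h_j(x):=\sum_iA_{ji}x_i-b_j,\qquad g_j(x):=\tfrac12\sum_ia_{ji}\|x_i\|^2.$$

Let $\mathcal C_i:=\{x_i\in\mathcal X_i\mid\|x_i\|\le1\}$ and $\mathcal C:=\prod_i\mathcal C_i$. By (1.5),

$$S\le\sigma\Gamma,\qquad\sum_i\|f_i(x_i)\|\le\sigma\Gamma\quad\forall x\in\mathcal C.\tag{2.2}$$

Each multiplier will carry a scalar weight. For a scalar $t$ and a vector $\theta$, write $\vartheta=(t,\theta)$ and consider the smooth convex function $\Lambda(\vartheta):=\alpha e^t\cosh\|\theta\|$. Its gradient is

$$p=(w,\lambda):=\nabla\Lambda(\vartheta)=\alpha e^t\Big(\cosh\|\theta\|,\ \frac{\sinh\|\theta\|}{\|\theta\|}\,\theta\Big),\tag{2.3}$$

with $\lambda=0$ at $\theta=0$. This map is a diffeomorphism onto the open cone $\{w>\|\lambda\|\}$, and we always regard $p$ and $\vartheta$ as linked by it. On this cone the conjugate of $\Lambda$ is $\Psi(p)=\langle p,\vartheta\rangle-w$. It has gradient $\vartheta$ and Bregman distance

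$$K(p',p)=\Lambda(\vartheta)-\Lambda(\vartheta')-\langle p',\vartheta-\vartheta'\rangle\ge0.$$

Note that $w\le\alpha+\|\lambda\|$ whenever $t\le0$.

**Lemma 2.1.** *Let $\Delta:=\max\{|w'-w|,\|\lambda'-\lambda\|\}$. Then*

$$\tau\Delta\le2K(p',p)+2\tau^2\min\{w,w'\}\qquad\forall\tau\in[0,\tfrac12].\tag{2.4}$$

*Proof.* For $s=(s_0,s_1)$ put $|s|:=|s_0|+\|s_1\|$. The eigenvalues of the Hessian of $\cosh\|\theta\|$ are at most $\cosh\|\theta\|$. Hence $\langle\nabla^2\Lambda(\vartheta)s,s\rangle\le\Lambda(\vartheta)|s|^2$. Also $\Lambda(\vartheta+s)\le e^{|s|}\Lambda(\vartheta)$ and $\Lambda(\vartheta)=w$. For $|s|\le1$, Taylor's formula therefore gives

$$\Lambda(\vartheta+s)-\Lambda(\vartheta)-\langle p,s\rangle\le w(e^{|s|}-1-|s|)\le w|s|^2.$$

The gradient inequality at $\vartheta'$ gives $\Lambda(\vartheta+s)\ge\Lambda(\vartheta)-K(p',p)+\langle p',s\rangle$. Combining the two and maximizing over $|s|=\tau$, we obtain

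$$\tau\Delta\le K(p',p)+\tau^2w.$$

This proves (2.4) with $w$. Since $\tau^2w\le\tau^2w'+\tau\Delta/2$, it also proves it with $w'$. □

Let $\mathcal Z$ be the set of points $z=(x,p_1,\dots,p_J)$ with $x\in\mathcal C$ and $w_j>\|\lambda_j\|$ for all $j$. Define

$$r_i(p):=\sigma_i+\sum_ja_{ji}w_j,\qquad\varphi(z):=\frac12\sum_ir_i(p)\|x_i\|^2+c\sum_j\Psi(p_j).$$

The components of $\nabla\varphi(z)$ with respect to $x_i$, $w_j$ and $\lambda_j$ are, respectively,

$$r_i(p)x_i,\qquad g_j(x)+ct_j,\qquad c\theta_j.\tag{2.5}$$

The Bregman distance $B(z',z):=\varphi(z')-\varphi(z)-\langle\nabla\varphi(z),z'-z\rangle$ satisfies the identity

$$\langle\nabla\varphi(z)-\nabla\varphi(z''),z-z'\rangle=B(z',z)+B(z,z'')-B(z',z'').\tag{2.6}$$

Put $p_j^0:=(\alpha,0)$, $z^0:=(0,p^0)$, and $z_y:=(y,p^0)$ for $y\in\mathcal C$. Then $\nabla\varphi(z^0)=0$.

**Lemma 2.2.** (a) *For $z,z'\in\mathcal Z$,*

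$$B(z',z)\ge\frac14\sum_ir_i(p')\|x_i'-x_i\|^2+256\sum_jK(p_j',p_j).\tag{2.7}$$

*In particular, $B(z',z)\ge0$, with equality only if $z'=z$.*

(b) *Let $z\in\mathcal Z$ have $t_j\ge-1/(2c)$. If $B(z,z_y)\le\Theta$ or $B(z_y,z)\le\Theta$ for some $y\in\mathcal C$, then $e^{\|\theta_j\|}\le6+\Theta/(20\alpha)$.*

*Proof.* (a) Let $d_i:=\|x_i'-x_i\|\le2$ and $K_j:=K(p_j',p_j)$. Expanding the definition gives

$$B(z',z)=\frac12\sum_ir_i(p')d_i^2+\sum_{i,j}a_{ji}(w_j'-w_j)\langle x_i,x_i'-x_i\rangle+c\sum_jK_j.\tag{2.8}$$

By (2.4) with $\tau=d_i/8$, we have $d_i|w_j'-w_j|\le16K_j+w_j'd_i^2/4$. As $\|x_i\|\le1$ and $\sum_ia_{ji}=1$, inequality (2.7) follows. If $K_j=0$, then dividing (2.4) by $\tau$ and letting $\tau\to0$ gives $p_j'=p_j$.

(b) By (2.7), and (2.4) with $\tau=1/2$, we have $w_j\le2\alpha+\Theta/64$. By (2.3), $w_j\ge\alpha e^{\|\theta_j\|}/3$. These two bounds give the claim. □

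We extend $H$ to $\mathcal Z$ by giving it zero $w_j$-components. It remains monotone, because $\langle H(z)-H(z'),z-z'\rangle=\langle F(x)-F(x'),x-x'\rangle$. For $y\in\Omega\cap\mathcal C$ and $z\in\mathcal Z$, formulas (2.2) and (2.8) give

$$\langle H(z),z-z_y\rangle=\langle F(x),x-y\rangle\ge-2\sigma\Gamma,\qquad B(z_y,z^0)\le\tfrac12(S+J\alpha)\le S.\tag{2.9}$$

## 3. The algorithm

The basic iteration has one parameter $\mu\in[0,1/2]$. We write $\kappa:=1/(1+\mu)$ and $r_i^k:=r_i(p^k)$.

**(Initialization).** Set $x^{-1}=x^0=0$, $(t_j^0,\theta_j^0)=(0,0)$ and $p_j^0=(\alpha,0)$.

**(Multiplier step).** For all $j$ in parallel, compute

$$\theta_j^{k+1}:=\kappa\Big(\theta_j^k-\frac1{4c}\big[h_j(x^k)+\kappa\big(h_j(x^k)-h_j(x^{k-1})\big)\big]\Big),\tag{3.1a}$$

$$t_j^{k+1}:=-g_j(x^k)/c,\qquad(w_j^{k+1},\lambda_j^{k+1}):=\nabla\Lambda(t_j^{k+1},\theta_j^{k+1}).\tag{3.1b}$$

**(Projection step).** For all $i$ in parallel, compute

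$$v_i^k:=f_i(x_i^k)+\kappa\big(f_i(x_i^k)-f_i(x_i^{k-1})\big)-A_i^\top\lambda^{k+1},\tag{3.1c}$$

$$x_i^{k+1}:=P_{\mathcal X_i}\Big[\frac{\kappa}{r_i^{k+1}}\Big(r_i^kx_i^k-\frac14v_i^k\Big)\Big].\tag{3.1d}$$

**Remark 3.1.** A step needs one projection and one new value of $f_i$ per block, and $f_i$ is evaluated only on $\mathcal X_i$. It also needs one product with each of $A$, $A^\top$, $(a_{ji})$ and $(a_{ji})^\top$. The weight $r_i^k$ takes the place of the constant in (1.3). It depends only on the current weights of the constraints that involve block $i$.

A *cycle of accuracy* $\varepsilon\in(0,1/2]$ consists of the initialization and $N$ steps (3.1), where

$$\mu:=\frac{\varepsilon}{20000\log(\Gamma/\varepsilon)},\qquad N:=2+\Big\lceil\frac4\mu\log\frac{10\Gamma}\mu\Big\rceil=O\big(\varepsilon^{-1}\log^2(\Gamma/\varepsilon)\big).\tag{3.2}$$

We have not optimized the numerical constants. The complete method is as follows.

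**(RPSM).** Choose the starting point and any lengths $D_i>0$. For $s=1,2,\dots$:

1. Normalize by (2.1) with the current lengths, and run a cycle of accuracy $2^{-s}$.
2. If $\|x_i^k\|>1/2$ for some $i$ and $k$, or $\|h_j(x^N)\|>2^{-s}$ for some $j$, double all the $D_i$ and repeat step 1.
3. Otherwise, output $u^{(s)}:=(x^N,\lambda^N)$, expressed in the original variables.

**Remark 3.2.** Under (1.6) and $\Omega\ne\emptyset$, Theorem 4.4 shows that step 2 never rejects a cycle. That step can then be omitted, and a single cycle suffices for a prescribed accuracy.

## 4. Convergence analysis

We first study the *truncated iteration*, in which $P_{\mathcal C_i}$ replaces $P_{\mathcal X_i}$ in (3.1d). If either projection of a point has norm less than one, the two projections are equal. Hence the two iterations coincide as long as either of them satisfies $\max_i\|x_i^k\|\le1/2$.

In Lemmas 4.1–4.3, $z^k=(x^k,p^k)\in\mathcal Z$ denotes the truncated iteration, with $z^{-1}:=z^0$. Note that $-1/(2c)\le t_j^k\le0$. Let $E^k$ be the vector whose $x_i$-, $w_j$- and $\lambda_j$-components are

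$$\tfrac14\big(f_i(x_i^k)-f_i(x_i^{k-1})\big),\qquad(1+\mu)\big(g_j(x^k)-g_j(x^{k-1})\big),\qquad\tfrac14\big(h_j(x^k)-h_j(x^{k-1})\big).$$

**Lemma 4.1.** *For $k\ge0$ there is a vector $n^{k+1}$, with $x_i$-components in $N_{\mathcal C_i}(x_i^{k+1})$ and all other components zero, such that*

$$(1+\mu)\nabla\varphi(z^{k+1})+\tfrac14H(z^{k+1})+n^{k+1}=\nabla\varphi(z^k)+E^{k+1}-\kappa E^k.\tag{4.1}$$

*Moreover,*

$$|\langle E^k,z-z^k\rangle|\le\tfrac12B(z,z^k)+\tfrac12B(z^k,z^{k-1})\qquad\forall z\in\mathcal Z.\tag{4.2}$$

*Proof.* By (2.5), the $x_i$-component of (4.1) reads

$$(1+\mu)r_i^{k+1}x_i^{k+1}+n_i^{k+1}=r_i^kx_i^k-v_i^k/4,$$

which characterizes the projection. The $\lambda_j$-component is (3.1a). The $w_j$-component reduces to

$$(1+\mu)\big(g_j(x^k)+ct_j^{k+1}\big)=g_j(x^{k-1})+ct_j^k,$$

and both sides vanish by (3.1b) and the initialization.

For (4.2), put $e_i:=\|x_i^k-x_i^{k-1}\|\le2$ and $d_i:=\|x_i-x_i^k\|$. Let $\Delta_j$ be the quantity of Lemma 2.1 for $p_j$ and $p_j^k$. The increments of $g_j$ and $h_j$ in $E^k$ both have norm at most $\sum_ia_{ji}e_i$. Since $1+\mu+\frac14\le2$,

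$$|\langle E^k,z-z^k\rangle|\le\frac14\sum_i\sigma_ie_id_i+2\sum_{i,j}a_{ji}e_i\Delta_j.$$

Inequality (2.4) with $\tau=e_i/32$ gives $2e_i\Delta_j\le128K(p_j,p_j^k)+w_j^ke_i^2/8$. The right-hand side is therefore at most

$$\frac18\sum_i\sigma_id_i^2+128\sum_jK(p_j,p_j^k)+\frac18\sum_ir_i^ke_i^2.$$

Now apply (2.7) to $B(z,z^k)$ and to $B(z^k,z^{k-1})$. □

The next lemma takes the place of Fejér monotonicity. For $z\in\mathcal Z$, set

$$V_k(z):=B(z,z^k)-\kappa\langle E^k,z^k-z\rangle+\frac\kappa2B(z^k,z^{k-1}).$$

**Lemma 4.2.** *For all $z\in\mathcal Z$ and $k\ge0$, we have $V_0(z)=B(z,z^0)$, $V_k(z)\ge\frac12B(z,z^k)$, and*

$$(1+\mu)V_{k+1}(z)+\big\langle\tfrac14H(z^{k+1})+\mu\nabla\varphi(z),\ z^{k+1}-z\big\rangle\le V_k(z).\tag{4.3}$$

*Proof.* The first two assertions follow from $z^{-1}=z^0$ and (4.2). For the third, take the inner product of (4.1) with $z^{k+1}-z$. The term containing $n^{k+1}$ is nonnegative. By (2.6) and $B\ge0$,

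$$\begin{aligned}&\langle(1+\mu)\nabla\varphi(z^{k+1})-\nabla\varphi(z^k),z^{k+1}-z\rangle\\&\qquad\ge(1+\mu)B(z,z^{k+1})+B(z^{k+1},z^k)-B(z,z^k)+\mu\langle\nabla\varphi(z),z^{k+1}-z\rangle.\end{aligned}$$

Denoting the inner product in (4.3) by $Q$, we obtain

$$\begin{aligned}&Q+(1+\mu)B(z,z^{k+1})-\langle E^{k+1},z^{k+1}-z\rangle+B(z^{k+1},z^k)\\&\qquad\le B(z,z^k)-\kappa\langle E^k,z^k-z\rangle-\kappa\langle E^k,z^{k+1}-z^k\rangle.\end{aligned}$$

By (4.2), the last term is at most $\frac12B(z^{k+1},z^k)+\frac\kappa2B(z^k,z^{k-1})$. This gives (4.3). □

For $\mu>0$, the iteration approaches a regularized solution. The violation of each constraint at this point is only logarithmic in its multiplier.

**Lemma 4.3.** *Let $0<\mu\le1/2$. There is $z^\mu=(x^\mu,p^\mu)\in\mathcal Z$ such that, for all $i$ and $j$,*

$$t_j^\mu=-\frac{g_j(x^\mu)}c,\qquad h_j(x^\mu)=-4c\mu\theta_j^\mu,\qquad 0\in f_i(x_i^\mu)-A_i^\top\lambda^\mu+4\mu r_i(p^\mu)x_i^\mu+N_{\mathcal C_i}(x_i^\mu).\tag{4.4}$$

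*It satisfies*

$$B(z^\mu,z^k)\le2\kappa^kB(z^\mu,z^0)\qquad\forall k\ge0.\tag{4.5}$$

*If $\Omega\cap\mathcal C\neq\emptyset$, then for all $j$ and all $y\in\Omega\cap\mathcal C$,*

$$B(z^\mu,z^0)\le\frac{\sigma\Gamma}\mu,\qquad\|h_j(x^\mu)\|\le4c\mu\log\frac{\Gamma^2}\mu,\qquad\langle F(x^\mu),x^\mu-y\rangle\le4\mu S.\tag{4.6}$$

*Proof.* The first two relations in (4.4) define $p$ as a continuous function of $x$. The third is then a variational inequality with a continuous operator on the nonempty compact convex set $\mathcal C$. Every such inequality has a solution [6, Corollary 2.2.5].

By (2.5), the relations (4.4) imply

$$\langle\tfrac14H(z^\mu)+\mu\nabla\varphi(z^\mu),\ z-z^\mu\rangle\ge0\qquad\forall z\in\mathcal Z.\tag{4.7}$$

Since $H$ is monotone, the inner product in (4.3) is nonnegative for $z=z^\mu$. Lemma 4.2 now gives (4.5).

Next take $z=z_y$ in (4.7). Using (2.6), (2.9) and $\nabla\varphi(z^0)=0$, we get

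$$\frac1{4\mu}\langle F(x^\mu),x^\mu-y\rangle+B(z^\mu,z^0)\le B(z_y,z^0)\le S.$$

This proves the third bound in (4.6). It also gives $B(z^\mu,z^0)\le S+\sigma\Gamma/(2\mu)\le\sigma\Gamma/\mu$. Finally, Lemma 2.2(b) yields

$$e^{\|\theta_j^\mu\|}\le6+\frac{J\Gamma}{20\mu}\le\frac{\Gamma^2}{\mu},$$

and the second bound follows from (4.4). □

**Theorem 4.4.** *Let $0<\varepsilon\le1/2$. Suppose that $\Omega\cap\mathcal C\ne\emptyset$ and that the iterates of a cycle of accuracy $\varepsilon$ satisfy $\|x_i^k\|\le1/2$ for all $i$ and $k$. Both conditions hold if (1.6) holds and $\Omega\neq\emptyset$. Then the last iterate $(x^N,\lambda^N)$, obtained in $O(\varepsilon^{-1}\log^2(\Gamma/\varepsilon))$ steps, is a blockwise $\varepsilon$-solution.*

*Proof.* The cycle coincides with the truncated iteration. Put $\delta:=\mu/(10\Gamma)$ and $r_i^\mu:=r_i(p^\mu)$, and let $k\in\{N-2,N-1,N\}$. Since $\log(1+\mu)\ge3\mu/4$, the choice of $N$ gives $\kappa^k\le\delta^3$. By (4.5) and (4.6), $B(z^\mu,z^k)\le\sigma\delta^2/4$. Thus (2.7) gives

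$$\max_i\|x_i^k-x_i^\mu\|\le\delta,\qquad\sum_jK(p_j^\mu,p_j^k)\le\frac{\sigma\delta^2}{1024}.\tag{4.8}$$

By (2.4) with $\tau=\delta/4$,

$$\max\{|w_j^k-w_j^\mu|,\|\lambda_j^k-\lambda_j^\mu\|\}\le\frac8\delta K(p_j^\mu,p_j^k)+\frac\delta2w_j^\mu.\tag{4.9}$$

Multiply by $a_{ji}\le1$ and sum over $j$ to obtain $|r_i^k-r_i^\mu|\le\delta r_i^\mu$. Consequently,

$$\|r_i^kx_i^k-r_i^\mu x_i^\mu\|\le2\delta r_i^\mu,\qquad r_i^\mu\le2r_i^N.$$

*Block residuals.* The $x_i$-component of (4.1) at the last step is

$$\tfrac14\big(f_i(x_i^N)-A_i^\top\lambda^N\big)+n_i^N=-\mu r_i^Nx_i^N-\big(r_i^Nx_i^N-r_i^{N-1}x_i^{N-1}\big)+\big(E_{x_i}^N-\kappa E_{x_i}^{N-1}\big).$$

The three terms on the right have norms at most $\mu r_i^N$, $4\delta r_i^\mu$ and $\delta\sigma_i$. Their sum is at most $(\mu+10\delta)r_i^N\le2\mu r_i^N$. Since $\|x_i^N\|<1$, we have $n_i^N\in N_{\mathcal X_i}(x_i^N)$. Also, $w_j^N\le\alpha+\|\lambda_j^N\|$ and $J\alpha\le\sigma_i$ give

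$$r_i^N\le2\sigma_i+\sum_ja_{ji}\|\lambda_j^N\|.$$

Hence (1.4a) holds with the factor $16\mu\le\varepsilon$.

*Constraints.* Let $\ell:=\log(\Gamma/\varepsilon)\ge\log4$. By (3.2),

$$\log(\Gamma^2/\mu)\le2\ell+\log20000+\log\ell\le11\ell.$$

So (4.6) and (4.8) give $\|h_j(x^N)\|\le44c\mu\ell+\delta\le\varepsilon$. This is (1.4b).

*Gap.* Let $y\in\Omega\cap\mathcal C$. By (2.2) and (4.8), replacing $x^\mu$ by $x^N$ changes $\langle F(x),x-y\rangle$ by at most $2\delta S+\delta\sigma\Gamma\le\mu S$. By (4.6), condition (1.4c) holds with the factor $5\mu\le\varepsilon$. □

One logarithm can be saved if we ask only for the constraint bounds and a weak gap.

**Theorem 4.5.** *Assume (1.6) and $\Omega\ne\emptyset$. Run (3.1) with $\mu=0$, and put $\bar x^N:=N^{-1}\sum_{k=1}^Nx^k$. For all $N\ge1$,*

$$\max_j\|h_j(\bar x^N)\|\le\frac{1100\log(2N\Gamma^2)}N,\qquad\sup_{y\in\Omega}\langle F(y),\bar x^N-y\rangle\le\frac{4S}N.$$

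*For $0<\varepsilon\le1/2$, therefore, $O(\varepsilon^{-1}\log(\Gamma/\varepsilon))$ steps give (1.4b), and also (1.4c) with $F(y)$ in place of $F(x)$.*

*Proof.* Here $\mathcal C=\mathcal X$. Let $y\in\Omega$. Summing (4.3) with $z=z_y$ and using (2.9), we get

$$\frac14\sum_{k=1}^N\langle F(x^k),x^k-y\rangle+\frac12B(z_y,z^N)\le S.$$

The gap bound follows by monotonicity.

The same inequality at $N+1$, together with (2.9), gives $B(z_y,z^{N+1})\le(N+3)\sigma\Gamma$. By Lemma 2.2(b),

$$e^{\|\theta_j^{N+1}\|}\le6+(N+3)J\Gamma/20\le2N\Gamma^2.$$

Summing (3.1a) over $k=0,\dots,N$ yields $-4c\theta_j^{N+1}=Nh_j(\bar x^N)+h_j(x^N)$. Since $\|h_j(x^N)\|=\|h_j(x^N)-h_j(y)\|\le2$, the first bound follows. □

We now return to arbitrary closed convex sets and prove convergence under the assumptions of [8].

**Theorem 4.6.** *Suppose that* SVI$(\mathcal U,H)$ *has a solution. For any starting point in $\mathcal X$ and any initial lengths $D_i>0$, the following hold.*

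(a) *RPSM doubles the lengths only finitely often, and its outputs $u^{(s)}$ converge to a solution of* SVI$(\mathcal U,H)$.

(b) *Every output $u^{(s)}$ produced with the final lengths is a blockwise $2^{-s}$-solution for those lengths.*

(c) *If the initial lengths satisfy (1.6), they are never doubled, and $u^{(s)}$ is obtained after $O(2^s\log^2(2^s\Gamma))$ steps in total.*

*Proof.* Let $(x^*,\lambda^*)$ be a solution. Let $z^*$ denote this pair together with any weights $w_j^*>\|\lambda_j^*\|$. We claim that

$$\langle\nabla\varphi(z^\mu),z^\mu-z^*\rangle=\sum_ir_i(p^\mu)\langle x_i^\mu,x_i^\mu-x_i^*\rangle+c\sum_j\langle\theta_j^\mu,\lambda_j^\mu-\lambda_j^*\rangle\le0\tag{4.10}$$

whenever $x^*\in\mathcal C$ or $\max_i\|x_i^\mu\|<1$. In the first case we may take $z=z^*$ in (4.7). We may do so in the second case as well, because the normal cones in (4.4) are then those of the sets $\mathcal X_i$. The claim follows from

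$$\langle H(z^\mu),z^\mu-z^*\rangle\ge\langle H(z^*),z^\mu-z^*\rangle\ge0.$$

*Step 1: the lengths stabilize.* Fix a solution in the original variables, and suppose that all initial lengths have been multiplied by $R$. In normalized variables, the $a_{ji}$ do not depend on $R$, while $\sigma_i$ and $\alpha$ are proportional to $R^2$. Moreover, $x^*=O(1/R)$ and $\lambda^*=O(R)$.

Choose $w_j^*:=(\alpha^2+\|\lambda_j^*\|^2)^{1/2}$. Then $t_j^*=0$ and

$$K(p_j^*,p_j^0)=\alpha-w_j^*+\|\lambda_j^*\|\operatorname{arsinh}(\|\lambda_j^*\|/\alpha)\le\|\lambda_j^*\|^2/\alpha.$$

By (2.8), $B(z^*,z^0)$ stays bounded as $R\to\infty$. For all sufficiently large $R$ we thus have $x^*\in\mathcal C$ and $B(z^*,z^0)\le\sigma/100$.

For such $R$ and every $\mu\in(0,1/2]$, formulas (4.10) and (2.6) give $B(z^\mu,z^0)\le B(z^*,z^0)$. By (2.7) and (4.5), the truncated iterates satisfy

$$\|x_i^k\|\le\|x_i^\mu\|+\|x_i^k-x_i^\mu\|\le\frac{2+\sqrt8}{10}<\frac12.$$

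They are therefore the actual iterates, and Theorem 4.4 shows that the cycle is accepted. Hence only finitely many doublings occur.

*Step 2: accuracy of the outputs.* Fix the final lengths and the corresponding normalization. The primal parts of the subsequent outputs lie in the compact set $\mathcal C$, and their constraint violations tend to zero. So $\Omega\cap\mathcal C\ne\emptyset$. Theorem 4.4 applies to all these cycles, which proves (b).

Under (1.6), Theorem 4.4 applies from the first cycle on, so no cycle is rejected. Summing the step counts (3.2) proves (c).

*Step 3: convergence.* Let $\mu=\mu_s\to0$ be the parameters of the cycles in Step 2. By (4.8), $\|x_i^\mu\|\le1/2+\delta<1$. Hence (4.10) holds for every solution, and (4.4) holds with $N_{\mathcal X_i}$ in place of $N_{\mathcal C_i}$.

Fix one solution and put $M:=\max_i\|x_i^*\|$. Since $\sum_ir_i(p^\mu)\le2S+\sum_j\|\lambda_j^\mu\|$, inequality (4.10) gives

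$$\sum_j\Big[c\|\theta_j^\mu\|\big(\|\lambda_j^\mu\|-\|\lambda_j^*\|\big)-M\|\lambda_j^\mu\|\Big]\le2MS.$$

Here $\|\lambda_j^\mu\|=\alpha e^{t_j^\mu}\sinh\|\theta_j^\mu\|$ with $-1/(2c)\le t_j^\mu\le0$. Each summand is thus bounded below and tends to infinity with $\|\theta_j^\mu\|$. It follows that the $\theta_j^\mu$ are bounded, and the points $z^{\mu_s}$ lie in a compact subset of $\mathcal Z$.

Passing to the limit in (4.4) shows that the $(x,\lambda)$-part of every cluster point solves (1.2). Let $\bar z$ and $\bar z'$ be two cluster points. By (4.10),

$$\langle\nabla\varphi(\bar z),\bar z-\bar z'\rangle\le0,\qquad\langle\nabla\varphi(\bar z'),\bar z'-\bar z\rangle\le0.$$

Adding these gives $B(\bar z,\bar z')+B(\bar z',\bar z)\le0$, so $\bar z=\bar z'$ by Lemma 2.2. Thus $z^{\mu_s}$ converges. By (4.8) and (4.9), the difference between the normalized output and $(x^{\mu_s},\lambda^{\mu_s})$ tends to zero. This proves (a). □

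## 5. Applications

### 5.1. Generalized split equality problem

This problem, studied in [8], is the case $F=0$: find $x\in\mathcal X$ with $Ax=b$. Any positive $L_i$ are admissible, and the choice $L_i=D_i^{-2}$ gives $\Gamma=J+m$. If the problem is feasible and (1.6) holds, Theorem 4.5 attains (1.4b) in $O(\varepsilon^{-1}\log((J+m)/\varepsilon))$ steps. For intervals and scalar constraints, a bound of this kind is due to Sherman [17].

This special case already shows the limits of Euclidean iterations and of local methods.

**Example 5.1.** Attach a variable $x_i\in[-1,1]$ to each of the $m=2^{d+1}-1$ vertices of a complete binary tree of depth $d$. Impose $x_{\rm root}=1$, and $x_{\rm child}-x_{\rm parent}=0$ on each edge. Take $u^0=0$, $D_i=2$ and $\varepsilon=1/(8(d+1))$. Then (1.4b) forces $x_i\ge1/2$ for all $i$, and so $\|x\|\ge\sqrt m/2$.

Let $T:=(I+H+N_{\mathcal U})^{-1}$. This map is nonexpansive, and $\|Tu^0-u^0\|\le\|H(u^0)\|=1$. Suppose that each $u^{k+1}$ is a convex combination of $u^0,Tu^0,\dots,Tu^k$, as in the proximal point method and its Halpern acceleration. Induction gives $\|u^k\|\le k$. Such an iteration therefore needs at least $\sqrt m/2$ steps. The argument applies, up to a constant factor, to any nonexpansive $T$ with $\|Tu^0-u^0\|=O(1)$. By contrast, a cycle of RPSM needs $O(\log^3m)$ steps.

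Now join block $i$ to constraint $j$ whenever $A_{ji}\ne0$. A *$k$-round local method* is a deterministic rule whose output $x_i\in\mathcal X_i$ depends only on the following data:

- $A$, $b$, $x^0$, $\varepsilon$, $\Gamma$, and all the numbers $L_{i'}$ and $D_{i'}$;
- the pairs $(f_{i'},\mathcal X_{i'})$ of the blocks within distance $2k$ of block $i$ in this bipartite graph.

Under (1.6), $k$ steps of (3.1), with or without averaging, form such a method. The next proof uses the standard large-girth argument from distributed computing [12]; see [7] for its use with linear programs.

**Theorem 5.2.** *Let $m^{-1/2}\le\varepsilon\le1/32$. Suppose that a $k$-round local method attains (1.4b) on every feasible problem with $F=0$, at most $m$ scalar blocks satisfying (1.6), and $\Gamma\le2m$. Then*

$$k\ge\frac{\log_2m}{256\,\varepsilon}-1.$$

*Proof.* Put $q:=\lfloor1/(32\varepsilon)\rfloor$ and $\gamma:=\lfloor\log_2(m/(6q))\rfloor$. Then $q\ge1/(64\varepsilon)$ and $\gamma\ge\frac12\log_2m\ge5$. It suffices to derive a contradiction from $2(k+1)<\gamma q$.

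By the theorem of Erdős and Sachs [5], there is a 3-regular graph of girth at least $\gamma$ with at most $2^{\gamma+1}$ vertices. Replace each edge by a path of $q$ edges, and orient the edges arbitrarily. The new graph has girth at least $\gamma q$. It has at most $6q2^\gamma\le m$ edges and vertices in total.

Introduce a block $x_e\in[-1,1]$ for each edge and a slack block $x_v$ for each vertex. At each vertex $v$, impose

$$\operatorname{div}x(v)+x_v=\varrho:=\frac1{2q},$$

where $\operatorname{div}x(v)$ is the net outflow along the edges at $v$. Take $x^0=0$, $D_i=2$ and $L_i=1$. Then $\Gamma\le2m$, and (1.4b) allows violations of at most $8\varepsilon<\varrho$.

For each vertex $v$, define a problem $\mathcal P_v$ as follows. The slack set is $\{0\}$ at vertices within distance $k$ of $v$, and $[-1,1]$ at all other vertices.

We check that $\mathcal P_v$ is feasible. By the girth bound, the edges with an endpoint within distance $k$ of $v$ form a tree rooted at $v$, whose leaves are at distance $k+1$. Let each nonleaf vertex add $\varrho$ to the flow it receives and divide the total equally among its children. The root has at least two children, and along any downward path a branching occurs at least every $q$ steps. By induction, a branching vertex sends at most $1/2$ to each child, and every total is at most $1/2+q\varrho=1$. The leaves put their totals into their slack variables. All remaining edges carry zero flow, and all remaining vertices have slack $\varrho$. This is a feasible point.

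Let $e$ be an edge with endpoints $v$ and $v'$. In both $\mathcal P_v$ and $\mathcal P_{v'}$, all slack sets visible to block $e$ are $\{0\}$. The method therefore outputs the same value $\bar x_e$ in the two problems. Since $\sum_v\operatorname{div}\bar x(v)=0$, some vertex $v$ has $\operatorname{div}\bar x(v)\le0$. On $\mathcal P_v$ the method must output $x_v=0$, so it violates the constraint at $v$ by at least $\varrho$. This is a contradiction. □

In this range of parameters, Theorem 4.5 is thus optimal among local methods up to a constant factor. Theorem 4.4 is optimal up to one logarithmic factor.

### 5.2. Network resource allocation problem

Here $m$ agents maximize $\sum_i\psi_i(y)$ over $y\in\bigcap_i\mathcal X_i\ne\emptyset$. Each $\psi_i$ is concave and has an $L_i$-Lipschitz gradient. Given a connected communication graph with $J$ links, let agent $i$ keep a copy $x_i$. Treat each link equation $x_i-x_{i'}=0$ as one vector-valued constraint, and put $f_i:=-\nabla\psi_i$.

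Assume (1.6) with $D_i=D$. By Theorem 4.4 and concavity, $O(\varepsilon^{-1}\log^2(\Gamma/\varepsilon))$ rounds of communication between neighbors give

$$\|x_i-x_{i'}\|\le2\varepsilon D\ \text{ on every link},\qquad\sum_i\psi_i(x_i)\ge\max_{y\in\bigcap_i\mathcal X_i}\sum_i\psi_i(y)-\varepsilon D^2\sum_iL_i.$$

In addition, every agent satisfies its own optimality condition at the computed link prices, with error at most $\varepsilon(L_iD+\sum_{j\ni i}\|\lambda_j\|)$. The number of rounds does not depend on the dimension of $y$.

## 6. Conclusions

Letting the block step sizes follow the multipliers yields a parallel projection method that converges under the assumptions of He and Xu. For bounded blocks, its last iterate is accurate in every block and every constraint after a number of steps that is nearly linear in $1/\varepsilon$ and polylogarithmic in $\Gamma$.

Two questions remain open. One logarithmic factor separates the last-iterate bound from the lower bound for local methods. Also, for unbounded blocks the final lengths in Theorem 4.6 may grow with $m$, so our accuracy guarantee is not uniform in $m$ in that case.
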